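\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}

\begin{document}

\title{\textbf{A short proof of the universality of non-homogeneous state-affine
reservoir computers using rescaled cascades}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Grigoryeva and Ortega on the uniform
approximation of fading memory filters by non-homogeneous state-affine systems with
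linear readouts. The whole statement is recovered: the prescribed norm bounds, the
algebra property, the nilpotent subfamily, and the version with almost surely
uniformly bounded inputs. The proof rests on one observation. When a system drives
another one, a change of scale makes the coupling as weak as desired and leaves the
available outputs unchanged. Sums, delays, and products are three instances of this.
\end{abstract}

\section{Introduction}

A {\bfi reservoir computer} processes an input sequence $(z_t)_{t\in\Z}$ by updating a
state $\bx_t\in\R^N$ and reading an output $y_t$ off that state. It is a {\bfi
non-homogeneous state-affine system (SAS)} when it has the form
\begin{align}
\bx_t&=p(z_t)\,\bx_{t-1}+q(z_t),\label{state}\\
y_t&=\bW^\top\bx_t,\label{readout}
\end{align}
with $\bW\in\R^N$ and with $p$ and $q$ polynomials whose coefficients are $N\times N$
and $N\times1$ matrices, respectively. Because the readout \eqref{readout} is linear,
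it can be trained by linear regression.

The {\bfi universality} problem asks whether such systems come arbitrarily close to
every filter in a large class. Grigoryeva and Ortega \cite[Theorems 3.12 and
4.11]{GO} answered it for fading memory filters with inputs in $[-1,1]$, deterministic
or random. They showed that the SAS for which $p$ and $q$ have norm below a prescribed
threshold form a dense algebra, and that so do those for which $p$ is, in addition,
nilpotent. Their proof obtains fading memory from Lipschitz estimates for long matrix
products. It builds separate realizations for sums and products, separates points with
linear reservoirs and analytic functions, revisits the algebra and separation
properties in the nilpotent case, and reaches random inputs through a general transfer
theorem.

Several other works are close to this result. State-affine systems and the realization
of polynomial responses by them go back to Sontag \cite{Sontag}, and their
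approximation power on finite time intervals to Fliess and Normand-Cyrot \cite{FN}.
Boyd and Chua \cite{BC} approximated discrete-time fading memory filters by polynomials
in finitely many past inputs. The shortest route to the density of SAS that we know of
in the literature combines that fact with the signature SAS of Cuchiero, Gonon,
Grigoryeva, Ortega, and Teichmann \cite[Proposition II.2 and Remark II.6]{CGGOT}. One
sets up a recursion on a tensor space, solves it in closed form, and inverts the linear
map that relates the solution to the monomials. That system is not nilpotent, and the
algebra property is not addressed. Gonon and Ortega \cite[Theorem III.7]{GoO} proved an
$L^p$ universality theorem for trigonometric SAS, in which nilpotent shifts generate
products of functions of delayed inputs. Their construction is the closest antecedent
of the delay step below.

The proof presented here replaces all these realizations by a single $2\times2$ block
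triangular one. Its off-diagonal block is made small by the diagonal change of scale
that is familiar from the comparison of matrix norms with the spectral radius
\cite[Lemma 5.6.10]{HJ}. Our contribution is to notice that this one step gives every
closure property in the theorem, respects the norm bounds, and treats the nilpotent and
the general families at once. It also repairs a norm estimate in the original argument
(Remark \ref{repair}). The theorem itself, and the use of Kronecker products to
multiply outputs, are taken from \cite{GO}, but no result of that paper is assumed.

The material is arranged as follows.
\begin{itemize}
\item Section \ref{prelim} fixes the notation and describes a SAS by a functional
equation.
\item Section \ref{det} states the cascade lemma and the universality theorem for
deterministic inputs.
\item Section \ref{sto} states the theorem for almost surely uniformly bounded inputs.
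\end{itemize}
The proofs are collected in the appendices.

\section{Notation and preliminary facts}\label{prelim}

\paragraph{Matrices and polynomials.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and for the induced norm of a
matrix. Kronecker products satisfy $(A\otimes B)(C\otimes D)=AC\otimes BD$ and
$\|A\otimes B\|=\|A\|\,\|B\|$. Let $I:=[-1,1]$. For a polynomial $a$ in one variable
with matrix coefficients, we set $M_a:=\max_{z\in I}\|a(z)\|$. A square polynomial $a$
is {\bfi nilpotent} if, for some $k$, $a(z)^k=0$ for all $z$.

\paragraph{Filters and functionals.}
Let $\Z_-:=\{\ldots,-1,0\}$ and $K:=I^{\Z_-}$. A causal and time-invariant filter with
inputs in $I$ is identified with the {\bfi functional} $H:K\to\R$ for which its output
at time $t$ is $H(\ldots,z_{t-1},z_t)$. We put $\|H\|_\infty:=\sup_{\bz\in K}|H(\bz)|$.
The {\bfi delay} of a map $X$ defined on $K$ is the map
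\[
X^-(\bz):=X(\ldots,z_{-2},z_{-1}).
\]

\paragraph{Fading memory.}
A {\bfi weighting sequence} is a sequence $(w_j)_{j\ge0}$ in $(0,1]$ that decreases to
zero. A functional has the {\bfi fading memory property (FMP)} if it is continuous for
the distance given by $\|\bz\|_w:=\sup_{j\ge0}w_j|z_{-j}|$. For $\bz,\bs\in K$ and
$j\ge0$,
\[
w_j|z_{-j}-s_{-j}|\;\le\;\|\bz-\bs\|_w\;\le\;\max_{0\le i\le j}|z_{-i}-s_{-i}|+2w_j .
\]
Hence, as observed in \cite{GO2}, every $w$ induces the product topology on $K$. This
topology is compact, and the FMP functionals are the elements of the space $C(K)$ of
continuous real functions, whatever the choice of $w$.

The Stone--Weierstrass theorem \cite[(7.3.1)]{D} says that an algebra of continuous
real functions on a compact metric space is uniformly dense in the space of all such
functions if it contains the constants and separates points. In particular, the algebra
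$\mathcal P$ of polynomials in finitely many of the coordinates $z_0,z_{-1},\ldots$ is
dense in $(C(K),\|\cdot\|_\infty)$.

\paragraph{State functionals.}
In identities between maps on $K$, one-variable polynomials are always evaluated at the
most recent input $z_0$. Thus
\begin{equation}\label{fe}
X=pX^-+q
\end{equation}
means that $X(\bz)=p(z_0)X^-(\bz)+q(z_0)$ for all $\bz\in K$. The next lemma is
standard (compare \cite[Proposition 3.7]{GO} and \cite[Remarks 2.3 and 3.2]{DOPR}).

\begin{lemma}\label{solution}
If $M_p<1$, then \eqref{fe} has exactly one bounded solution $X:K\to\R^N$. It is
continuous and its norm is at most $L:=M_q/(1-M_p)$. For each input in $I^\Z$, the
sequence $\bx_t:=X(\ldots,z_{t-1},z_t)$ is the only bounded solution of \eqref{state}.
\end{lemma}

We call $X$ the {\bfi state functional} of $(p,q)$, and $H^{p,q}_\bW:=\bW^\top X$ is
the functional of the system \eqref{state}--\eqref{readout}. Since $M_pL+M_q=L$, the
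recursion preserves the closed ball of radius $L$. On that ball the system has the
{\bfi echo state property}, that is, one and only one state sequence for each input.
Boundedness cannot be dropped in general: $x_t=x_{t-1}/2$ is solved both by $0$ and by
$2^{-t}$.

\section{Universality in the deterministic setup}\label{det}

Fix $\epsilon\in(0,1)$. Following \cite{GO}, let $\mathcal S_\epsilon$ be the set of
functionals $H^{p,q}_\bW$, with $N$ arbitrary, such that $M_p<1-\epsilon$ and
$M_q<1-\epsilon$. Let $\mathcal{NS}_\epsilon$ be the subset obtained with nilpotent $p$.

From now on $\F$ denotes either of these two families. We call a square polynomial $p$
{\bfi admissible} if $M_p<1-\epsilon$ and, in the case $\F=\mathcal{NS}_\epsilon$, $p$
is also nilpotent. The following lemma says that an admissible system may drive another
one through a coupling of any size.

\begin{lemma}[Cascade lemma]\label{cascade}
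Let $X$ and $Y$ be bounded maps from $K$ to Euclidean spaces such that
\[
X=pX^-+q,\qquad Y=aY^-+bX^-+c,
\]
where $p$ and $a$ are admissible and $q$, $b$, $c$ are arbitrary polynomials of the
appropriate sizes. Then $\mathbf u^\top X+\mathbf v^\top Y\in\F$ for all vectors
$\mathbf u$ and $\mathbf v$.
\end{lemma}

Three choices of $Y$ give the main theorem: the state of a second system, a delayed
output multiplied by a power of $z_0$, and $X\otimes X$.

\begin{theorem}[Universality of SAS]\label{main}
Let $\epsilon\in(0,1)$ and let $\F$ be $\mathcal S_\epsilon$ or
$\mathcal{NS}_\epsilon$.
\begin{description}
\item[(i)] The elements of $\F$ come from reservoir systems with the echo state
property. They have the FMP for every weighting sequence, and in particular for
$w_j=(1-\epsilon)^{\rho j}$, $\rho\in(0,1)$.
\item[(ii)] $\F$ is an algebra that contains $\mathcal P$. It therefore contains the
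constants and separates the points of $K$.
\item[(iii)] For every FMP functional $H:K\to\R$ and every $\eta>0$, there is
$H^{p,q}_\bW\in\F$ such that $\|H-H^{p,q}_\bW\|_\infty<\eta$.
\end{description}
\end{theorem}

This contains Theorem 3.12 of \cite{GO}, where the accuracy $\eta$ is also denoted by
$\epsilon$. None of the remarks below is needed for the proof.

\begin{remark}\label{repair}\normalfont
{\bf The change of scale cannot be omitted.} In \cite[Proposition 3.10]{GO}, a product
is realized by a block triangular matrix, whose norm is then identified in the proof
with that of its block diagonal part. This identification fails in general. Take
$\epsilon=0.1$ and two scalar systems with $p_1=p_2=q_1=q_2=0.8$. The last row of the
matrix is $(0.64,0.64,0.64)$, which has norm larger than $1$. The vector
$q_1\oplus q_2$ used for sums also has norm larger than $1$. Lemma \ref{cascade}
restores both bounds, so the theorem stands as stated.
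\end{remark}

\begin{remark}\normalfont
{\bf Explicit approximants.} The Stone--Weierstrass theorem enters only through the
density of $\mathcal P$, and Bernstein's argument \cite{B} can replace it. Given
$m,d\ge1$ and $\bz\in K$, let $\kappa_0,\ldots,\kappa_{m-1}$ be independent, with
$\kappa_j$ binomial with parameters $d$ and $(1+z_{-j})/2$. Define $\xi\in K$ by
$\xi_{-j}:=2\kappa_j/d-1$ for $j<m$ and $\xi_{-j}:=0$ for $j\ge m$. Then
$G(\bz):={\rm E}[H(\xi)]$ belongs to $\mathcal P$. For $j<m$, the variable $\xi_{-j}$
has mean $z_{-j}$ and variance at most $1/d$, so
${\rm E}\|\xi-\bz\|_w^2\le w_m^2+m/d$. By uniform continuity, choose $\delta>0$ such
that $|H(\bz)-H(\bs)|\le\eta/2$ whenever $\|\bz-\bs\|_w<\delta$. Markov's inequality
gives
\[
\|H-G\|_\infty\le\frac\eta2+\frac{2\|H\|_\infty}{\delta^2}\Big(w_m^2+\frac md\Big),
\]
which is less than $\eta$ if first $m$ and then $d$ are taken large.
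\end{remark}

\begin{remark}\normalfont
{\bf Vector inputs.} The proofs of Lemmas \ref{solution} and \ref{cascade} and of
Theorem \ref{main} apply without change to inputs in $[-1,1]^n$. One takes polynomials
in $n$ variables and reads the exponents as multi-indices.
\end{remark}

\section{Universality in the stochastic setup}\label{sto}

Fix a probability space $(\Omega,\mathcal A,\mathbb P)$. Let $K^{L^\infty}$ be the set
of processes $\bZ=(Z_t)_{t\in\Z_-}$ with $|Z_t|\le1$ almost surely for each $t$, taken
up to almost sure equality. As $\Z_-$ is countable, we may change $\bZ$ on a null set
and regard it as a Borel random element of $K$. Given a weighting sequence $w$, the
distance in $K^{L^\infty}$ is
\[
\|\bZ-\bS\|_{L^\infty_w}:=
\operatorname*{ess\,sup}_{\omega\in\Omega}\|\bZ(\omega)-\bS(\omega)\|_w .
\]
As in \cite[Section 4]{GO}, the filters under consideration are {\bfi deterministic}.
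This means that they are given by a functional $H:K\to\R$ acting path by path,
$H(\bZ)(\omega):=H(\bZ(\omega))$. Such a filter has the FMP for stochastic inputs if
$\bZ\mapsto H(\bZ)$ is a continuous map from $K^{L^\infty}$ to $L^\infty(\Omega,\R)$.
The following statement contains Theorem 4.11 of \cite{GO}.

\begin{theorem}[Universality of SAS with stochastic inputs]\label{mainsto}
Let $\epsilon\in(0,1)$, let $\F$ be $\mathcal S_\epsilon$ or $\mathcal{NS}_\epsilon$,
and let $w$ be any weighting sequence.
\begin{description}
\item[(i)] The elements of $\F$ define an algebra of reservoir filters
$K^{L^\infty}\to L^\infty(\Omega,\R)$ that have the FMP for stochastic inputs.
\item[(ii)] For every filter $H$ with the FMP for stochastic inputs and every $\eta>0$,
there is $H^{p,q}_\bW\in\F$ such that
\[
\sup_{\bZ\in K^{L^\infty}}\|H(\bZ)-H^{p,q}_\bW(\bZ)\|_{L^\infty}<\eta .
\]
\end{description}
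\end{theorem}

\section{Conclusion}

The norm bounds that define the universal SAS families restrict the diagonal blocks of
a cascade but not its coupling or forcing terms, since the readout can absorb any change
of scale. This fact places all polynomials in the past inputs inside both families,
which gives density, and it makes both families closed under multiplication. The
stochastic statement is the deterministic one applied to each path.

\section{Appendices}

\subsection{Proof of Lemma \ref{solution}}

Set
\[
X(\bz):=q(z_0)+\sum_{j\ge1}p(z_0)p(z_{-1})\cdots p(z_{-j+1})\,q(z_{-j}).
\]
The term of index $j\ge0$ is continuous and has norm at most $M_p^jM_q$. The series
thus converges uniformly to a continuous map of norm at most $L$. Factoring $p(z_0)$ out
of the sum gives \eqref{fe}, and evaluating \eqref{fe} at $(\ldots,z_{t-1},z_t)$ gives
\eqref{state}. For either equation, the supremum $\Delta$ of the distance between two
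bounded solutions satisfies $\Delta\le M_p\Delta$, so $\Delta=0$. \quad$\blacksquare$

\subsection{Proof of Lemma \ref{cascade}}

For $s>0$, the bounded map $V$ below satisfies $V=PV^-+Q$, where
\[
V:=\begin{pmatrix}sX\\ s^2Y\end{pmatrix},\qquad
P:=\begin{pmatrix}p&0\\ sb&a\end{pmatrix},\qquad
Q:=\begin{pmatrix}sq\\ s^2c\end{pmatrix}.
\]
We have $M_P\le\max\{M_p,M_a\}+sM_b$ and $M_Q\le sM_q+s^2M_c$. Fix $s$ so small that
both bounds are less than $1-\epsilon$. If $p^k=0$ and $a^k=0$, then $P^k$ vanishes
outside its lower left block, so $P^{2k}=0$. Hence $P$ is admissible for either choice
of $\F$. By Lemma \ref{solution}, $V$ is the state functional of $(P,Q)$, and the
readout vector $(\mathbf u/s,\mathbf v/s^2)$ turns it into
$\mathbf u^\top X+\mathbf v^\top Y$. \quad$\blacksquare$

\subsection{Proof of Theorem \ref{main}}

Part {\bf (i)} is Lemma \ref{solution} and the comments after it, since the FMP is
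continuity in the product topology.

For {\bf (ii)}, the scalar system with $p=0$ and $q=(1-\epsilon)/2$ shows that $1\in\F$.
Now let $G=\bW^\top X\in\F$, where $X=pX^-+q$ and $p$ is admissible. We apply Lemma
\ref{cascade} three times.

\medskip
\noindent{\bf Sums.} Let $Y$ be the state functional of a second element of $\F$, and
take $b=0$. The lemma shows that $\F$ is a vector space.

\medskip
\noindent{\bf Delays.} For $k\ge0$, let $Y:=z_0^kG^-=z_0^k\bW^\top X^-$. The lemma, with
$a=0$, $b(z)=z^k\bW^\top$, and $c=0$, gives $z_0^kG^-\in\F$. Starting from $1$ and
performing this operation with $k=k_m,\ldots,k_0$ in turn, we obtain the monomial
$z_0^{k_0}z_{-1}^{k_1}\cdots z_{-m}^{k_m}$. Hence $\mathcal P\subset\F$.

\medskip
\noindent{\bf Products.} Let $Y:=X\otimes X$. Expanding $(pX^-+q)\otimes(pX^-+q)$ gives
\[
Y=(p\otimes p)\,Y^-+(p\otimes q+q\otimes p)\,X^-+q\otimes q .
\]
The polynomial $p\otimes p$ is admissible, because $M_{p\otimes p}=M_p^2\le M_p$ and
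$(p\otimes p)^k=p^k\otimes p^k$. The lemma gives $G^2=(\bW\otimes\bW)^\top Y\in\F$.
Since $4G_1G_2=(G_1+G_2)^2-(G_1-G_2)^2$, the vector space $\F$ is an algebra.

\medskip
Part {\bf (iii)} holds because $\mathcal P\subset\F$ and $\mathcal P$ is dense in
$C(K)$. \quad$\blacksquare$

\subsection{Proof of Theorem \ref{mainsto}}

{\bf (i)} Each $G\in\F$ is continuous on the compact metric space $K$, so it is Borel,
bounded, and uniformly continuous. The first two properties give
$G(\bZ)\in L^\infty(\Omega,\R)$. For the FMP, let $\eta>0$ and choose $\delta>0$ such
that $\|\bz-\bs\|_w<\delta$ implies $|G(\bz)-G(\bs)|\le\eta$. Applied to almost every
path, this shows that $\|\bZ-\bS\|_{L^\infty_w}<\delta$ implies
$\|G(\bZ)-G(\bS)\|_{L^\infty}\le\eta$. The state equation and the algebra operations act
path by path, so the remaining claims follow from Theorem \ref{main}.

\medskip
\noindent{\bf (ii)} The non-random processes form an isometric copy of $K$ inside
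$K^{L^\infty}$, and restricting $H$ to them shows that $H\in C(K)$. Theorem \ref{main}
provides $G\in\F$ with $\|H-G\|_\infty<\eta$. Finally,
$\|H(\bZ)-G(\bZ)\|_{L^\infty}\le\|H-G\|_\infty$ for every $\bZ\in K^{L^\infty}$.
\quad$\blacksquare$

\end{document}
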